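\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Fb}{\overline{F}}

\begin{document}

\title[Second moments of mixture algorithms]{On the second moment of mixture
algorithms for heavy-tailed random walks: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the bound of Hult and Svensson on the normalized
second moment of importance sampling with mixtures for regularly varying random
walks. Only the largest increment is rescaled, so that Fatou's lemma replaces
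the weak convergence analysis. The assumption of uniform convergence to a
continuous limit is weakened to a pointwise inequality. The same argument
yields their result on asymptotically optimal relative error, without
requiring positive increments.
\end{abstract}

\maketitle

\section{Introduction}

The probability that a sum of random variables exceeds a high level is seldom
available in closed form, and plain simulation needs a very large sample to
estimate it. Importance sampling is a common remedy. The problem considered here
is to compute
\[
  p(b)=P(S_n>b),\qquad S_n=X_1+\dots+X_n,
\]
where $n$ is fixed and $b$ is large. The increments are real valued and
independent, with common density $f$, distribution function $F$ and tail
$\Fb=1-F$. Throughout, $f$ is regularly varying: for some $\alpha>0$ and every
$y>0$,
\[
  f(by)/f(b)\to y^{-\alpha-1},\qquad b\to\infty.
\]

An importance sampling algorithm draws $X=(X_1,\dots,X_n)$ from another law
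$\nu$, depending on $b$, and returns $\hat p(b)$, the product of $I\{S_n>b\}$
and the likelihood ratio. The accuracy of an average of independent replications
is governed by the normalized second moment $E_\nu\hat p(b)^2/p(b)^2$, which is
at least $1$. The relative error is called \emph{bounded} if this ratio stays
bounded as $b\to\infty$, and \emph{asymptotically optimal} if it tends to $1$.

Several efficient estimators are known. \citet{AB97} and \citet{AK06} use
conditional Monte Carlo, treating the largest increment separately from the
others. \citet{DLW07} draw each increment from a state-dependent mixture of $f$
and a conditional tail of $f$, and analyze the second moment by weak
convergence. \citet{BL11} obtain bounded relative error for subexponential sums
through Lyapunov inequalities. \citet{HS09} extend the weak convergence method
to general mixtures. Their main result (Theorem 3.2 there) is an explicit
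asymptotic bound on the normalized second moment.

Their proof first bounds the likelihood ratio. It then uses the subexponential
property and the multivariate regular variation of $X$, by which the suitably
normalized law of $X/b$ converges to a measure on the coordinate axes. Since the
limit is singular and the likelihood ratio is discontinuous, one has to
construct continuity sets, check that the remainder is null, and find uniformly
convergent majorants on each set.

The purpose of this note is to show that everything after the first step can be
replaced by one change of variables. We write the largest increment as $by$ and
leave the others unscaled. The measure of integration then has a density which
converges pointwise, and Fatou's lemma applies. Neither weak convergence nor
multivariate regular variation is used, and the relation $p(b)\sim n\Fb(b)$
comes out of the same computation. Apart from basic integration theory, the only
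result quoted in the proof is Potter's bound for $f$.

The ingredients have precedents. Splitting according to the position of the
largest increment is the device of \citet{AK06}. It is also used by
\citet{AL11}, who show that, given a large subexponential sum, the remaining
increments asymptotically keep their original law. That is the picture behind
our proof, although their theorem is not needed. The idea of
Lemma~\ref{lem:bdd} is that of Lemma 3.1 in \citet{HS09}, and we prove it in
full.

Section~\ref{sec:alg} recalls the algorithm and Section~\ref{sec:main} contains
the complete proof of the main result. The last two sections are supplements:
examples are treated in Section~\ref{sec:ex} and asymptotic optimality in
Section~\ref{sec:opt}.

\section{Mixture algorithms and their weights}\label{sec:alg}

Fix $p_1,\dots,p_{n-1}\in(0,1)$ and put $p_n=0$ and $q_i=1-p_i$. For $s\le b$
let $g_i(\cdot\mid s)$ be a probability density. It is jointly measurable in its
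two arguments and may depend on $b$.

\begin{alg}[\citealp{HS09}]
Start from $S_0=0$. For $i=1,\dots,n$, given $S_{i-1}=s$, draw $X_i$ from
$p_if+q_ig_i(\cdot\mid s)$ if $s\le b$, and from $f$ if $s>b$.
\end{alg}

For $x\in\R^n$ with partial sums $s_0=0,s_1,\dots,s_n$, the weight of step $j$ is
\[
  w_j=\frac{f(x_j)}{p_jf(x_j)+q_jg_j(x_j\mid s_{j-1})}\quad\text{if }s_{j-1}\le b,
  \qquad w_j=1\quad\text{if }s_{j-1}>b,
\]
where $0/0=0$. In particular $w_j\le1/p_j$ for $j<n$. Put
\[
  R_b(x)=\frac{I\{s_n>b\}}{\Fb(b)}\prod_{j=1}^nw_j ,
\]
so that $\hat p(b)=\Fb(b)R_b(X)$. The symbols $P$ and $E$ always refer to the
original law. If $w_n$ is finite on $\{s_n>b\}$, as it will be below, then
$\hat p(b)$ is unbiased and
\begin{equation}\label{eq:second}
  \frac{E_\nu\hat p(b)^2}{p(b)^2}
  =\Big(\frac{\Fb(b)}{p(b)}\Big)^2\,\frac{ER_b(X)}{\Fb(b)}.
\end{equation}

\section{An asymptotic bound for the normalized second moment}\label{sec:main}

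Potter's bound \citep[Theorem 1.5.6]{BGT87} states that for each
$\varepsilon>0$ there is a $b_0$ such that
\[
  f(by)/f(b)\le2y^{-\alpha-1}\max(y^{\varepsilon},y^{-\varepsilon})
  \qquad\text{whenever } b\ge b_0,\ by\ge b_0 .
\]
Take $\varepsilon=\alpha/2$. Dominated convergence gives Karamata's relation
$\Fb(b)/(bf(b))=\int_1^\infty f(by)/f(b)\,dy\to1/\alpha$. Hence
$\varphi_b(y)=bf(by)/\Fb(b)$ satisfies, for some constant $A$,
\begin{equation}\label{eq:phi}
  \varphi_b(y)\to\alpha y^{-\alpha-1},\qquad
  \varphi_b(y)\le Ay^{-1-\alpha/2}\quad\text{for $y\ge1/n$ and large $b$}.
\end{equation}

We begin by bounding the weights.

\begin{lem}\label{lem:bdd}
Suppose there are $a\in(0,1)$ and $K\ge1$ such that, for all large $b$ and
$1\le i\le n$,
\begin{align}
  f(x)&\le K\Fb(b)\,g_i(x\mid s)
    &&\text{if } b-s\ge(1-a)^{i-1}b \text{ and } x>a(b-s),\label{eq:H1}\\
  f(x)&\le Kg_n(x\mid s)
    &&\text{if } s\le b \text{ and } x>b-s.\label{eq:H2}
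\end{align}
For $i=n$, condition \eqref{eq:H1} is required only when $x>b-s$. Then $R_b$ is
bounded on $\R^n$, uniformly in large $b$.
\end{lem}

\begin{proof}
Let $s_n>b$. Every weight is at most $C=\max(K,1/p_1,\dots,1/p_{n-1})$, the last
one by \eqref{eq:H2}. Let $i\in\{1,\dots,n\}$ be the first index with
$b-s_i<(1-a)^ib$. Then $b-s_{i-1}\ge(1-a)^{i-1}b$, so
$b-s_i<(1-a)(b-s_{i-1})$, that is, $x_i>a(b-s_{i-1})$. Now \eqref{eq:H1} gives
$w_i\le K\Fb(b)/q_i$, and hence $R_b\le C^n/\min_jq_j$.
\end{proof}

For the main theorem, write $c_i=(p_1\cdots p_{i-1}q_i)^{-1}$.

\begin{thm}\label{thm:main}
Assume the conditions of Lemma~\ref{lem:bdd}. Let $h_1,\dots,h_n$ be measurable
functions such that, for each fixed $y>1$ and $s\in\R$ (only $s=0$ if $i=1$),
\begin{equation}\label{eq:H3}
  \limsup_{b\to\infty}\frac{f(by)}{g_i(by\mid s)\Fb(b)}\le h_i(y).
\end{equation}
Then
\begin{equation}\label{eq:bound}
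  \limsup_{b\to\infty}\frac{E_\nu\hat p(b)^2}{p(b)^2}
  \le\frac1{n^2}\sum_{i=1}^nc_i\int_1^\infty h_i(y)\,\alpha y^{-\alpha-1}\,dy .
\end{equation}
\end{thm}

\begin{proof}
Let $X^{i,t}$ be $X$ with its $i$th coordinate replaced by $t$. The largest
increment is almost surely unique, and it exceeds $b/n$ if $S_n>b$. Sum over its
position $i$ and write its value as $by$. For any measurable $V\ge0$ vanishing
on $\{s_n\le b\}$, this gives
\begin{equation}\label{eq:split}
  \frac{EV(X)}{\Fb(b)}=\sum_{i=1}^nE\int_{1/n}^\infty
  V(X^{i,by})\,I\{by>X_j\text{ for all }j\ne i\}\,\varphi_b(y)\,dy .
\end{equation}

Fix $i$, $X$ and $y\neq1$, and let $b\to\infty$. The indicator in
\eqref{eq:split} is eventually $1$. The partial sums of $X^{i,by}$ are constant
in $b$ before time $i$, and equal $by+O(1)$ from time $i$ on. So if $y<1$, this
path eventually ends below $b$. If $y>1$, it eventually lies below $b$ before
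time $i$ and above $b$ from time $i$ on. In that case $w_j\le1/p_j$ for $j<i$
and $w_j=1$ for $j>i$, whence
\[
  \limsup_{b\to\infty}R_b(X^{i,by})
  \le\limsup_{b\to\infty}\frac{c_if(by)}{g_i(by\mid S_{i-1})\Fb(b)}
  \le c_ih_i(y).
\]

Now use \eqref{eq:split} with $V=I\{s_n>b\}$ and with $V=R_b$. By
\eqref{eq:phi} and Lemma~\ref{lem:bdd}, both integrands are at most a constant
times $y^{-1-\alpha/2}$. Dominated convergence and Fatou's lemma for upper
limits, applied along any sequence $b\to\infty$, give respectively
\[
  \frac{p(b)}{\Fb(b)}\to n,\qquad
  \limsup_{b\to\infty}\frac{ER_b(X)}{\Fb(b)}
  \le\sum_{i=1}^nc_i\int_1^\infty h_i(y)\,\alpha y^{-\alpha-1}\,dy .
\]
Inserting these in \eqref{eq:second} proves \eqref{eq:bound}.
\end{proof}

The theorem in its original form is a special case.

\begin{cor}[{\citealp[Theorem 3.2]{HS09}}]\label{cor:HS}
Let $a\in(0,1)$ and $D_i=\{(y,s):s\le1-(1-a)^{i-1},\ y>a(1-s)\}$. Suppose that,
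for $1\le i\le n$,
\[
  \liminf_{b\to\infty}\inf_{D_i}\frac{g_i(by\mid bs)\Fb(b)}{f(by)}>0,\qquad
  \limsup_{b\to\infty}\sup_{s\le1,\;y>1-s}\frac{f(by)}{g_n(by\mid bs)}<\infty,
\]
and that $f(by)/(g_i(by\mid bs)\Fb(b))$ converges uniformly on $D_i$ to a
continuous function $h_i(y\mid s)$. Then \eqref{eq:bound} holds with
$h_i(y)=h_i(y\mid0)$, and the relative error is bounded.
\end{cor}

\begin{proof}
The displayed conditions give \eqref{eq:H1} and \eqref{eq:H2} after rescaling by
$b$. For $y$ and $s$ as in \eqref{eq:H3}, the point $(y,s/b)$ eventually lies in
$D_i$. The ratio in \eqref{eq:H3} is therefore $h_i(y\mid s/b)+o(1)$, which tends
to $h_i(y\mid0)$. By \eqref{eq:H1} this limit is at most $K$, so the bound is
finite.
\end{proof}

\begin{rem}\label{rem:exact}
The original statement is written with $\lim$ in place of $\limsup$. Its proof
bounds the upper limit, and Example~\ref{ex:osc} shows that the limit need not
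exist. Suppose, however, that the ratio in \eqref{eq:H3} converges to $h_i(y)$
and that $g_j(x\mid s)\to0$ for fixed $x$, $s$ and $j<n$. In the case $y>1$ of
the proof of Theorem~\ref{thm:main} we then have, almost surely, $w_j\to1/p_j$
for $j<i$ and $w_i/\Fb(b)\to h_i(y)/q_i$. By dominated convergence the limit
exists and equals the right side of \eqref{eq:bound}.
\end{rem}

\section{Examples}\label{sec:ex}

We check the conditions for two known algorithms and then give the example
announced in Remark~\ref{rem:exact}. Since $\Fb(b)\sim bf(b)/\alpha$ and $\Fb$
is monotone, $\Fb(bt)/\Fb(b)\to t^{-\alpha}$ uniformly in $t\ge t_0$, for each
$t_0>0$.

\begin{exmp}[The conditional mixture of \citealp{DLW07}]\label{ex:cond}
For $a\in(0,1)$ let
\[
  g_i(x\mid s)=\frac{f(x)I\{x>a(b-s)\}}{\Fb(a(b-s))}\quad(i<n),\qquad
  g_n(x\mid s)=\frac{f(x)I\{x>b-s\}}{\Fb(b-s)}.
\]
The ratio $f/g_i$ is at most $\Fb(a(1-a)^{n-1}b)=O(\Fb(b))$ on the range of
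\eqref{eq:H1}, and $f/g_n\le1$ on the range of \eqref{eq:H2}. (The restriction
to $x>b-s$ for $i=n$ in Lemma~\ref{lem:bdd} matters here, because $g_n$ vanishes
elsewhere.) Remark~\ref{rem:exact} applies with $h_i=a^{-\alpha}$ for $i<n$ and
$h_n=1$. Thus the normalized second moment tends to
$n^{-2}(a^{-\alpha}\sum_{i<n}c_i+c_n)$.
\end{exmp}

\begin{exmp}[The scaling mixture of \citealp{HS09}]
Fix $\lambda>0$ and $a\in(0,1)$. Let $g_i(x\mid s)$ equal
$f(x/(\lambda b))/(\lambda b)$ for $x>0$ and $f(x)$ for $x\le0$, except that
$g_n=f$ when $b-s<(1-a)^{n-1}b$. Suppose that $L(x)=x^{\alpha+1}f(x)$ is bounded
away from $0$ and $\infty$ on $[x_0,\infty)$ for every $x_0>0$. On the range of
\eqref{eq:H1},
\[
  \frac{f(x)}{g_i(x\mid s)}=(\lambda b)^{-\alpha}\frac{L(x)}{L(x/(\lambda b))}
  =O(\Fb(b)),
\]
so \eqref{eq:H1} and \eqref{eq:H2} hold. The ratio in \eqref{eq:H3} is
eventually $\lambda\varphi_b(y)/f(y/\lambda)$. Hence \eqref{eq:bound} holds with
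$h_i(y)=\alpha\lambda y^{-\alpha-1}/f(y/\lambda)$, whether or not $f$ is
continuous.
\end{exmp}

\begin{exmp}[A mixture with no limit]\label{ex:osc}
Let $n=2$, and let $\gamma$ be the density $g_1$ of Example~\ref{ex:cond}. Take
$g_2=\gamma$ and $g_1=(\gamma+\rho_b)/2$. Here
$\rho_b(x)=f(x)I\{x\le ab\}/F(ab)$ if $\lfloor b\rfloor$ is even, and $\rho_b$
is the uniform density on $(-b-1,-b)$ if $\lfloor b\rfloor$ is odd. The
hypotheses of Corollary~\ref{cor:HS} hold with
$h_2(y\mid s)=(a(1-s))^{-\alpha}$ on $D_2$ and $h_1=2h_2$ on $D_1$. When the
second increment is the large one, $w_1$ tends to $1/(p_1+q_1/2)$ along even
$\lfloor b\rfloor$ and to $1/p_1$ along odd $\lfloor b\rfloor$. All other limits
in \eqref{eq:split} are the same in the two cases. By dominated convergence the
normalized second moment has two distinct limit points.
\end{exmp}

\section{Obtaining asymptotically optimal relative error}\label{sec:opt}

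The identity \eqref{eq:split} does not involve $a$, so it remains available when
$a$ varies with $b$. This gives a short proof of Theorem 5.1 of \citet{HS09}.
There the increments are positive and $1-a_b$ has the order of the lower bound
below.

\begin{thm}
Let $n\ge2$ and consider the conditional mixture with $p_i=(n-i)/(n-i+1)$.
Suppose that $a=a_b\to1$ and that $1-a_b\ge c\,b^{-\frac1{2(n-1)}+\delta}$ for
some $c,\delta>0$ and all large $b$. Then $E_\nu\hat p(b)^2/p(b)^2\to1$.
\end{thm}

\begin{proof}
Here $c_i=n$ for all $i$, and \eqref{eq:H3} holds with $h_i=1$. Put
$r_b=a(1-a)^{n-1}b$. For large $b$ we have $a\ge1/2$ and
$r_b\ge b^{(1+\delta)/2}$.

Let $s_n>b$ and choose $i$ as in the proof of Lemma~\ref{lem:bdd}, so that
$x_i>a(b-s_{i-1})\ge r_b$. Every weight is at most $2$, and
$w_i\le n\Fb(a(b-s_{i-1}))$. Thus
\begin{equation}\label{eq:opt}
  R_b(x)\le n2^n\,\Fb(a(b-s_{i-1}))/\Fb(b).
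\end{equation}
Let $B$ be the set of $x$ such that $x_j>b/(2n)$ and $x_k>r_b$ for some
$j\ne k$. If $x\notin B$, then $x_j\le b/(2n)$ for all $j\ne i$, so
$s_{i-1}\le b/2$ and $R_b(x)\le n2^n\Fb(b/4)/\Fb(b)=O(1)$. The proof of
Theorem~\ref{thm:main} therefore applies with $V=R_bI_{B^c}$ and gives
\[
  \limsup_{b\to\infty}E[R_b(X);X\notin B]/\Fb(b)\le n^2 .
\]
On the other hand, $P(X\in B)\le n^2\Fb(b/(2n))\Fb(r_b)$, and
$\Fb(t)=t^{-\alpha+o(1)}$ by Potter's bound. So \eqref{eq:opt} yields
\[
  \frac{E[R_b(X);X\in B]}{\Fb(b)}
  \le n^32^n\,\frac{\Fb(b/(2n))\,\Fb(r_b)^2}{\Fb(b)^2}
  \le b^{-\alpha\delta+o(1)}\to0 .
\]
By \eqref{eq:second} and $p(b)\sim n\Fb(b)$, the upper limit of the normalized
second moment is at most $1$. The reverse bound holds for every $b$, since the
estimator is unbiased.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Armend\'ariz and Loulakis(2011)]{AL11}
I.~Armend\'ariz and M.~Loulakis.
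Conditional distribution of heavy tailed random variables on large deviations of
their sum. \emph{Stochastic Process. Appl.} 121, 1138--1147, 2011.
arXiv:0912.1516.

\bibitem[Asmussen and Binswanger(1997)]{AB97}
S.~Asmussen and K.~Binswanger.
Simulation of ruin probabilities for subexponential claims.
\emph{ASTIN Bull.} 27, 297--318, 1997.

\bibitem[Asmussen and Kroese(2006)]{AK06}
S.~Asmussen and D.~P. Kroese.
Improved algorithms for rare event simulation with heavy tails.
\emph{Adv. Appl. Probab.} 38, 545--558, 2006.

\bibitem[Bingham et~al.(1987)]{BGT87}
N.~H. Bingham, C.~M. Goldie and J.~L. Teugels.
\emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[Blanchet and Li(2011)]{BL11}
J.~Blanchet and C.~Li.
Efficient rare event simulation for heavy-tailed compound sums.
\emph{ACM Trans. Model. Comput. Simul.} 21(2), 2011.

\bibitem[Dupuis et~al.(2007)]{DLW07}
P.~Dupuis, K.~Leder and H.~Wang.
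Importance sampling for sums of random variables with regularly varying tails.
\emph{ACM Trans. Model. Comput. Simul.} 17(3), 2007.

\bibitem[Hult and Svensson(2009)]{HS09}
H.~Hult and J.~Svensson.
On importance sampling with mixtures for random walks with heavy tails.
arXiv:0909.3333, 2009. Journal version: \emph{ACM Trans. Model. Comput. Simul.}
22(2), 2012. All references in the text are to the arXiv version.

\end{thebibliography}

\end{document}
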